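# Detecting Conflict Between Tasks That Share a Classifier

Claude

*Autonomous unpublished manuscript*

This paper studies how many examples are needed to tell whether the objectives of a multi-task problem conflict. There are $m$ binary classification tasks on a countable input space, each with $n$ examples. All tasks must use one hypothesis, and the error rate on each task is an objective. A test must distinguish tasks with a common optimal hypothesis from tasks on which every hypothesis has average excess error at least $\epsilon$. Convergence bounds for the tradeoff surface use $n$ of order $\epsilon^{-2}$. We show how far this can be reduced.

First, we determine the smallest detectable $\epsilon$, up to absolute constants, for the worst class of $N$ hypotheses. Given enough tasks, $\Theta(\ln N/\sqrt\epsilon)$ examples per task are necessary and sufficient. Second, for every class of finite, nonzero VC dimension $d$, the corresponding number is $\epsilon^{-1/2}$, up to a factor $\ln(1/\epsilon)$ and a constant depending on $d$. Any exponent below 2 requires a number of tasks exponential in a power of $1/\epsilon$. Finally, we prove the compression theorem behind the second result. For classes closed under pointwise limits, a consistent hypothesis *from the class itself* can be recovered from a bounded number of examples and logarithmically many bits.

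## 1 Introduction

Multi-objective multi-task learning, as formulated by Bagherjeiran [4], replaces the averaged loss of multi-task learning [5] with a vector of losses and returns a tradeoff surface. In the task cluster framework [4, Section 1.7.4], each task can be an objective of its own. The surface is worth computing only when the objectives conflict, since otherwise it is a single point. The experiments in [4, Section 4.1.1] check for conflict by asking whether the empirical surface stays away from the ideal point.

Sampling noise alone can produce such a separation, so the check needs a convergence bound. The two-sided bound of [4, Theorem 2.5] uses a number of examples per task that is linear in the number of objectives and quadratic in the inverse accuracy. When distance is averaged over the objectives, standard uniform convergence removes the first dependence. It leaves $O(d/\epsilon^2)$ examples per task for a class of VC dimension $d$. That is enough data to learn every task separately.

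### 1.1 Goals

Our goal is to determine how much of this data is needed to establish conflict. We allow any test, and we place no restriction on the input distributions or the label noise. We treat the case in which the shared model has no task-specific part, so that choosing a hypothesis space means choosing one hypothesis.

### 1.2 Contributions

The contributions are:

- **Sample Complexity Bounds**
  - Upper and lower bounds that match up to absolute constants for the worst class of $N$ hypotheses, for all $m\ge2$, $n\ge1$, and $N\ge2$.
  - Upper and lower bounds for every class of finite, nonzero VC dimension. They match up to a factor $\ln^2(2n)$ and a constant depending on the dimension.
- **Proper Compression**
  - A scheme that keeps $(2d)^{O(d)}$ examples and $(2d)^{O(d)}\ln u$ bits from a realizable sample of length $u$. It reconstructs a consistent member of the class, for any closed class of VC dimension $d$ on a countable space.

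The bounds for finite classes use the method of Chebyshev polynomials and moment matching [6, 9, 21]. The main difficulty is the extension to VC classes. The test needs a competitor for each task that belongs to the class, whereas the general compression scheme of Moran and Yehudayoff [17] returns a majority vote.

### 1.3 Road map

The rest of this section gives an example and the definitions. Section 2 states the results and then proves them. Section 3 reviews related work, and Section 4 lists the limitations.

### 1.4 Example

A store will show one of two advertisements, $A$ or $B$, to all of its consumers. In a survey, consumer $t$ chooses $B$ with probability $p_t$, independently each time. Suppose that $A$ is better on average. The consumers conflict if some of them have $p_t>1/2$.

Two answers per consumer cannot establish any individual preference, but they can reveal conflict. If every $p_t\le1/2$, the average of $p_t^2$ is at most half the average of $p_t$. Both averages can be estimated from many short surveys. The inequality fails if, for instance, a quarter of the consumers have $p_t=0.55$ and the others have $p_t=0$. Our test uses an inequality of this kind with a polynomial of higher degree.

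### 1.5 Detecting Conflict

Let $\mathcal X$ be countable, let $\mathcal Y=\{0,1\}$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ contain at least two hypotheses. A task $T_t$ is a distribution on $\mathcal X\times\mathcal Y$. The task sequence $T=(T_1,\dots,T_m)$ is fixed and unknown, with $m\ge2$. We observe independent datasets $X^t$, each consisting of $n$ independent examples from $T_t$. The expected and empirical error rates are $L(h,T_t)$ and $L(h,X^t)$.

We assume that $\mathcal H$ is closed under pointwise limits. It is then compact, and the minima below are attained. Taking the closure changes neither the VC dimension nor the infima of the losses.

(1.1) **Definition**: The *excess loss* of $h$ on task $t$ and the *conflict gap* of $T$ are

$$\Delta_t(h)=L(h,T_t)-\min_{h'\in\mathcal H}L(h',T_t),\qquad \Delta(T)=\min_{h\in\mathcal H}\frac1m\sum_{t=1}^m\Delta_t(h).$$

The gap is the $\ell_1$ distance from the ideal point to the expected tradeoff surface, divided by $m$. It vanishes exactly when the objectives are compatible in the sense of [4, Section 1.5.1].

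(1.2) **Definition**: A possibly randomized test *detects the gap* $\epsilon>0$ if, for every task sequence $T$:

1. when $\Delta(T)=0$, it reports "compatible" with probability at least $2/3$;
2. when $\Delta(T)\ge\epsilon$, it reports "conflict" with probability at least $2/3$.

We write $\epsilon^*(\mathcal H,m,n)$ for the infimum of the detectable gaps.

Since $\Delta(T)\le1$, we always have $\epsilon^*\le1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2 Theory

### 2.1 Sample Complexity Results

The results are expressed through the rate

$$R(m,n,N)=\min\left\{1,\ \frac{(\ln N)^2}{\sqrt n\,\Lambda^{3/2}}\right\},\qquad \Lambda=\min\{n,\ln(mN)\}.$$

#### 2.1.1 Finite Classes

(2.1) **Theorem**: Let $m\ge2$, $n\ge1$, and $N\ge2$. Every class of $N$ hypotheses satisfies $\epsilon^*(\mathcal H,m,n)\le C\,R(m,n,N)$. Some class of $N$ hypotheses satisfies $\epsilon^*(\mathcal H,m,n)\ge c\,R(m,n,N)$.

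Proof: See Sections 2.2.2 and 2.2.3.

#### 2.1.2 VC Classes

The next bounds hold for each individual class.

(2.2) **Theorem**: Let $m\ge2$ and $n\ge1$. If $\mathcal H$ has finite VC dimension $d\ge1$, then

$$c\,R(m,n,2)\ \le\ \epsilon^*(\mathcal H,m,n)\ \le\ K\ln^2(2n)\,R(m,n,2),$$

where $K=(2d)^{O(d)}$. For the closure of the linear classifiers on $\mathcal X\subseteq\mathbb R^q$, we may take $K=O(q^2)$. If the VC dimension is infinite, then $\epsilon^*(\mathcal H,m,n)\ge1/3$.

Proof: See Sections 2.2.2 and 2.2.4.

We always have $R(m,n,N)\ge\min\{1,(\ln N/n)^2\}$, with equality for $m\ge e^n$. Solving for $n$ gives the following.

(2.3) **Corollary**: Let $\epsilon$ be below a sufficiently small absolute constant. Let $n^*$ be the least $n$ for which the gap $\epsilon$ can be detected with some number $m\ge2$ of tasks. The largest value of $n^*$ among classes of $N$ hypotheses is $\Theta(\ln N/\sqrt\epsilon)$. Every class of finite VC dimension $d\ge1$ satisfies

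$$\frac{c}{\sqrt\epsilon}\ \le\ n^*\ \le\ (2d)^{O(d)}\,\frac{\ln(1/\epsilon)}{\sqrt\epsilon}.$$

For infinite VC dimension, no finite $n$ suffices.

#### 2.1.3 Proper Compression

A hypothesis *fits* a sample $S\in(\mathcal X\times\mathcal Y)^u$ if it labels every example correctly. The sample is *realizable* if some member of $\mathcal H$ fits it. For $I\subseteq[u]=\{1,\dots,u\}$, let $S_I$ be the examples in the positions $I$.

(2.4) **Theorem**: For each $d\ge1$ there is an integer $\kappa=(2d)^{O(d)}$ with the following property. Let $\mathcal H$ be a closed class of VC dimension at most $d$ on a countable space, and let $u\ge2$. To each $I\subseteq[u]$ with $|I|\le\kappa$ and each $z\in(\mathcal X\times\mathcal Y)^I$, we can assign a list $\mathcal L(I,z)\subseteq\mathcal H$ of at most $u^\kappa$ hypotheses, so that every realizable sample $S$ of length $u$ is fitted by a member of $\mathcal L(I,S_I)$ for some $I$.

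Proof: See Section 2.2.4.

Thus $\kappa$ examples and $O(\kappa\ln u)$ bits identify a consistent member of $\mathcal H$. Neither quantity depends on the size of $\mathcal H$ or of $\mathcal X$.

### 2.2 Proof of Theorems

#### 2.2.1 Background

We use five standard facts. Parts (a), (c), and (e) can be found in [7], part (b) in [3], and part (d) is a weak form of the net theorem of [14].

(2.5) **Theorem**: There are absolute constants $C_0,C_1\ge1$ for which the following hold. In (a)–(c), $\mathcal F$ is a class of $\{0,1\}$-valued functions on a countable set, with VC dimension at most $d$, where $d\ge1$.

- (a) On $j$ points, $\mathcal F$ produces at most $(j+1)^d$ labelings, and at most $(ej/d)^d$ if $j\ge d$.
- (b) The dual class, consisting of the maps $f\mapsto f(x)$, has VC dimension less than $2^{d+1}$.
- (c) For $j$ independent draws from any distribution, the expected supremum over $\mathcal F$ of the absolute difference between the empirical and true means is at most $C_0\sqrt{d/j}$.
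- (d) Suppose that a family of subsets of a finite probability space has at most $(j+1)^w$ traces on any $j$ points, for all $j$, where $w\ge1$. For $0<\xi\le1$, some nonempty set of at most $(C_1w/\xi)^2$ points meets every member of probability at least $\xi$. We call it a $\xi$-*net*.
- (e) Let $Y_1,\dots,Y_m$ be independent, and let the functions $U(h,\cdot)$ be bounded in absolute value by $B$. If the vector $(U(h,Y_t))_{t\le m}$ always takes at most $G$ values as $h$ varies, then

$$\mathrm E\sup_h\left|\frac1m\sum_t\big(U(h,Y_t)-\mathrm E\,U(h,Y_t)\big)\right|\le2B\sqrt{\frac{2\ln(2G)}m}.$$

Part (e) combines symmetrization with the Rademacher bound for a finite set. Neither step requires identical distributions.

For $D\ge1$, let $p_D(v)$ be the Chebyshev polynomial of the first kind of degree $D$, evaluated at $1+2v$. Then $p_D(0)=1$ and $|p_D|\le1$ on $[-1,0]$. Its roots lie in $[-1,0]$, so its coefficients are nonnegative. In particular, it is increasing and convex for $v\ge0$. In that range, $p_D(v)=\frac12(\alpha^{2D}+\alpha^{-2D})$ with $\alpha=\sqrt{1+v}+\sqrt v$. This gives

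$$p_D(1)\le6^D,\qquad \tfrac12e^{D\sqrt v}\le p_D(v)\le e^{2D\sqrt v}\quad(0\le v\le1).\tag{2.6}$$

#### 2.2.2 Lower Bounds

We first construct two distributions for the bias of a coin. Only one of them allows a positive bias, but their tosses are almost indistinguishable.

(2.7) **Lemma**: For $m,N\ge2$ and $n\ge1$, there are distributions $\nu_0,\nu_1$ on $[-1,1]$ and a number $\gamma$ with $c\,R(m,n,N)\le\gamma\le1$ such that:

1. $\nu_0$ is supported on $[-1,0]$.
2. Among $N-1$ independent draws from $\nu_1$, at least one equals $\gamma$ with probability at least $9/10$.
3. Draw $\mu\sim\nu_i$, and then $n$ independent signs of mean $\mu$. The laws of the signs for $i=0$ and $i=1$ have total variation distance at most $1/(10mN)$.

Proof: Set

$$D=\min\{n,\lceil\ln(mN)\rceil\},\quad \rho=e^{-3}\sqrt{D/n},\quad v=\min\left\{1,\Big(\frac{\ln N}{20D}\Big)^2\right\},\quad\gamma=\rho v.$$

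If $v=1$, then $D=n$ and $\gamma=e^{-3}$. Otherwise, $D\le2\Lambda$ gives $\gamma\ge c(\ln N)^2/(\sqrt n\Lambda^{3/2})$. In both cases $\gamma\ge cR(m,n,N)$.

Take the nodes $v_a=(\cos(\pi a/D)-1)/2$ for $0\le a\le D$. They decrease from $0$ to $-1$, and $p_D(v_a)=(-1)^a$. Lagrange interpolation gives $f(v)=\sum_a\lambda_af(v_a)$ for every polynomial $f$ of degree at most $D$, where

$$\lambda_a=\prod_{a'\ne a}\frac{v-v_{a'}}{v_a-v_{a'}}$$

has sign $(-1)^a$. Taking $f=1$ and $f=p_D$, and using (2.6), we obtain

$$Z:=\sum_{a\text{ even}}\lambda_a=1+\sum_{a\text{ odd}}|\lambda_a|\le p_D(v)\le N^{1/10}.$$

Let $\nu_0$ put mass $\lambda_a/Z$ at $\rho v_a$ for even $a$. Let $\nu_1$ put mass $1/Z$ at $\gamma$ and mass $|\lambda_a|/Z$ at $\rho v_a$ for odd $a$. These distributions lie in $[-\rho,\rho]$ and have equal moments through order $D$. Part 1 is immediate.

The failure probability in part 2 is at most $(1-N^{-1/10})^{N-1}$. For $N=2,3$, this is at most $(\ln N/10)^{N-1}<1/10$. For $N\ge4$, it is at most $\exp(-\frac34N^{9/10})<1/10$.

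For part 3, the density of the signs $\sigma_1,\dots,\sigma_n$ relative to the uniform distribution is $\sum_{A\subseteq[n]}\mathrm E[\mu^{|A|}]\prod_{j\in A}\sigma_j$. By the Cauchy–Schwarz inequality and Parseval's identity, the squared total variation distance is at most

$$\sum_{j=D+1}^n\binom nj\rho^{2j}\le\sum_{j=D+1}^n\left(\frac{en\rho^2}j\right)^j\le\sum_{j=D+1}^ne^{-5j}.$$

The sum is empty if $D=n$. Otherwise $D\ge\ln(mN)$, and its square root is at most $e^{-D}/10\le1/(10mN)$. □

**Proof of the lower bound in Theorem 2.1**

Let $\mathcal X=\{0,1\}^N$ and $h_i(x)=x_i$ for $1\le i\le N$. Every label is $1$. The first $\lfloor m/2\rfloor$ tasks are concentrated at $(1,0,\dots,0)$. They ensure that every hypothesis other than $h_1$ has average excess loss at least $1/3$.

In each remaining task the coordinates are independent, with $\Pr(x_i=1)=(1+\mu_{t,i})/2$ and $\mu_{t,1}=0$. We draw all the other $\mu_{t,i}$ independently, either all from $\nu_0$ or all from $\nu_1$.

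Under $\nu_0$, the hypothesis $h_1$ is optimal for every task. Under $\nu_1$, each random task has $\Delta_t(h_1)=\gamma/2$ with probability at least $9/10$. By Markov's inequality, this happens for at least half of the random tasks with probability at least $4/5$. In that event $\Delta(T)\ge\gamma/8$.

A test that detects the gap $\gamma/8$ would therefore report conflict with probability at most $1/3$ under $\nu_0$, and at least $8/15$ under $\nu_1$. However, the two data distributions are products over tasks and coordinates. By Lemma 2.7, their total variation distance is at most $1/10$, which is a contradiction. □

**Proof of the lower bounds in Theorem 2.2**

Choose a point on which two hypotheses disagree, and concentrate every task on it. Give the first $\lfloor m/2\rfloor$ tasks the label $0$. In the other tasks let $\Pr(y=1)=(1+\mu_t)/2$, with $\mu_t$ drawn as in Lemma 2.7 for $N=2$. The preceding argument applies, with prediction $0$ in the role of $h_1$. It gives $\epsilon^*\ge cR(m,n,2)$.

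If the VC dimension is infinite, use the uniform input distribution on a shattered set of $M$ points. When all labels are fair coins, $\Delta(T)=0$. Alternatively, choose a uniformly random labeling of the set, use it in the odd tasks, and use its complement in the even tasks. Each task is then realizable, and the losses of any hypothesis on two consecutive tasks sum to $1$. Hence $\Delta(T)\ge1/3$. The two experiments have the same distribution conditional on no input being repeated. The probability of a repeat tends to $0$ as $M\to\infty$, so no test detects the gap $1/3$. □

#### 2.2.3 Upper Bounds

The test compares a candidate hypothesis with a competitor chosen separately for each task. The competitor needs to be good only occasionally, because the growth of $p_D$ compensates for a small probability of success.

(2.8) **Definition**: An $(s,N,\eta)$-*selector* is a randomized rule that maps $s$ independent examples from a task to a member of $\mathcal H$. For every task, its output must have excess loss at most $\eta$ with probability at least $1/N$.

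(2.9) **Lemma**: For odd $b$, let $\beta(\mu)$ be the mean of the majority of $b$ independent signs of mean $\mu$. Then $\beta$ is odd and increasing, and $\beta(\mu)\ge\frac13\min\{1,\sqrt b\,\mu\}$ for $0\le\mu\le1$.

Proof: Oddness follows by symmetry. The derivative is $b$ times the probability that $b-1$ votes are tied:

$$\beta'(\mu)=b\binom{b-1}{(b-1)/2}2^{-(b-1)}(1-\mu^2)^{(b-1)/2}.$$

The factor in front of $(1-\mu^2)^{(b-1)/2}$ is at least $\sqrt{b/2}$. For $\mu^2\le1/b$, Bernoulli's inequality gives $(1-\mu^2)^{(b-1)/2}\ge1/2$. Integrating proves the claim. □

(2.10) **Lemma**: Suppose that $\mathcal H$ has VC dimension $d$ and an $(s,N,\eta)$-selector, where $s\le n/2$ and $N\ge\min\{|\mathcal H|,(n+1)^d\}$. Then

$$\epsilon^*(\mathcal H,m,n)\le\eta+C\,R(m,n,N).$$

Proof: The assumption on $N$ implies $2^d\le N$. If $\ln N\ge n$, then $R=1$ and there is nothing to prove. We assume $\ln N<n$, so that $R=(\ln N)^2/(\sqrt n\Lambda^{3/2})$.

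*The first check.* By Theorem 2.5(c), the bounded differences inequality, and a union bound, there is $\theta=C\sqrt{\ln(mN)/n}$ such that, with probability at least $5/6$,

$$|L(h,X^t)-L(h,T_t)|\le\theta\quad\text{for all }h\text{ and }t.\tag{2.11}$$

A hypothesis passes the first check if its empirical excess loss is at most $2\theta$ on every task. Under (2.11), a common optimum passes, and every hypothesis that passes has $\Delta_t(h)\le4\theta$ for all $t$.

Let $A$ be a large absolute constant. If $m\le N^A$, we report "compatible" exactly when some hypothesis passes. In this range $4\theta\le CR$, which proves the lemma. From now on $m>N^A\ge2^A$.

*The second check.* Put $D=\min\{\lceil n/2\rceil,\lfloor(\ln m)/16\rfloor\}$, and let $b$ be the largest odd integer with $bD\le\lceil n/2\rceil$. For $A\ge32$ we have

$$\Lambda/64\le D\le\Lambda,\qquad b\ge n/(6\Lambda).$$

In task $t$, run the selector on $s$ examples to obtain $g_t\in\mathcal H$. Divide $bD$ of the other examples into $D$ blocks of size $b$.

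For a candidate $h$, each of these examples casts a vote. The vote is $+1$ if $g_t$ is correct and $h$ is not, and $-1$ in the opposite case. Otherwise it is a fair coin attached to the example, the same for all $h$. Given $g_t$, the votes are independent with mean

$$\mu_t(h)=L(h,T_t)-L(g_t,T_t).$$

Let $V_{t,1}(h),\dots,V_{t,D}(h)$ be the majorities of the blocks. Writing $p_D(v)=\sum_ja_jv^j$, define

$$U_t(h)=\sum_{j=0}^Da_j\prod_{i=1}^jV_{t,i}(h),\qquad \bar U(h)=\frac1m\sum_tU_t(h).$$

Then $\mathrm E[U_t(h)\mid g_t]=p_D(\beta(\mu_t(h)))$ and $|U_t(h)|\le6^D\le m^{1/8}$.

The class produces at most $Nm^d$ labelings of the $mn$ inputs. Theorem 2.5(e) gives

$$\mathrm E\sup_h|\bar U(h)-\mathrm E\bar U(h)|\le2m^{1/8}\sqrt{\frac{2\ln(2Nm^d)}m}\le\frac16.$$

The last inequality holds for large $A$, since $N\le m$ and $d\le\log_2m$. Thus, with probability at least $2/3$, both (2.11) holds and this supremum is at most $1$. We work on that event.

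A hypothesis passes the second check if $\bar U(h)\le2$. We report "compatible" exactly when some hypothesis passes both checks.

*Compatible tasks.* If $h$ is a common optimum, then $\mu_t(h)\le0$, because $g_t\in\mathcal H$. Hence $\mathrm E\bar U(h)\le1$, and $h$ passes both checks.

*Conflicting tasks.* Fix any $h$, and put $x_t=\max\{\Delta_t(h)-\eta,0\}$. If $x_t>0$, then $\mu_t(h)\ge x_t$ with probability at least $1/N$. Since $p_D\ge-1$ on $[-1,1]$ and $p_D(0)=1$, every task satisfies

$$\mathrm E\,U_t(h)+1\ge\frac{p_D(\beta(x_t))-1}N.$$

Suppose that $h$ passes both checks, so that $\mathrm E\bar U(h)\le3$. Let $\bar\beta$ be the average of the $\beta(x_t)$. Jensen's inequality gives $p_D(\bar\beta)\le4N+1$, and (2.6) gives

$$\bar\beta\le\left(\frac{\ln(8N+2)}D\right)^2\le C\,\frac{(\ln N)^2}{\Lambda^2}.$$

The first check ensures $x_t\le\min\{1,4\theta\}\le C\sqrt{\Lambda/n}$. In this range, Lemma 2.9 gives $\beta(x_t)\ge c\,x_t\sqrt{n/\Lambda}$. Therefore

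$$\Delta(T)\le\eta+\frac1m\sum_tx_t\le\eta+C\sqrt{\frac\Lambda n}\,\frac{(\ln N)^2}{\Lambda^2}=\eta+CR.$$

For any larger gap, no hypothesis passes, and the test reports conflict. □

**Proof of the upper bound in Theorem 2.1**

A uniformly random member of a class of size $N$ is a $(0,N,0)$-selector. Apply Lemma 2.10. □

#### 2.2.4 Proper Compression

We first prove an average-case version of Theorem 2.4. Let $\mathcal X$ be finite and $u\ge2$. For each realizable sample $S$ of length $u$, fix a hypothesis $h_S\in\mathcal H$ that fits it.

Let $\Phi$ be any distribution on these samples. For $I\subseteq[u]$, let $\Phi_I$ be the law of the pair $(S,S')$ obtained by drawing $S$ from $\Phi$ and then drawing $S'$ from $\Phi$ conditioned on $S'_I=S_I$. Given their common part, $S$ and $S'$ are independent and identically distributed.

(2.12) **Lemma**: For each $d\ge1$ there is an integer $k_0=(2d)^{O(d)}$, depending only on $d$, such that the following holds. If $\mathcal H$ has VC dimension at most $d$, then some $I$ with $|I|\le k_0$ satisfies

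$$\Phi_I(h_{S'}\text{ fits }S)>u^{-k_0}.$$

The proof assumes the opposite and builds a sequence of moves between samples. Each move reverses the prediction at one chosen point, and later moves are unlikely to undo it. Performing an arbitrary subset of the moves then produces more labelings than the VC dimension allows.

Proof: Set

$$r=50d,\quad\delta=\frac1{8r},\quad \ell=\left\lceil\frac{4C_0^2d}{\delta^2}\right\rceil,\quad J=\left\lceil\frac{4C_0^2\,2^{d+1}}{\delta^2}\right\rceil,\quad w=d\big((2J)^r+1\big).$$

Let $k_r$ be the least integer with $k_r\ge rJ$ and $2^{k_r}\ge2(r+1)(C_1w)^2$. Define $k_{a-1}=20\ell k_a$ for $a=r,\dots,1$. Since $k_r=2^{O(d)}$ and $\ell=O(d^3)$, we have $k_0=(2d)^{O(d)}$.

Assume for a contradiction that

$$\Phi_I(h_{S'}\text{ fits }S)\le u^{-k_0}\quad\text{whenever }|I|\le k_0.\tag{2.13}$$

Let $\Omega_0$ be the support of $\Phi$.

*Step 1: Auxiliary points.* For $0\le a\le r$, an $a$-*average* is the mean of $(2J)^a$ members of $\mathcal H$, with repetitions allowed. Consider the sets

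$$\{x:|f(x)-h(x)|>a\delta\},\qquad f\text{ an }a\text{-average},\ h\in\mathcal H.\tag{2.14}$$

By Theorem 2.5(a), they have at most $(j+1)^w$ traces on $j$ points.

For each $I$ and each possible value $z$ of $S_I$, let $\nu_{I,z}$ be the law of the input in a uniformly random position of $S$, conditional on $S_I=z$. For each $a$, use Theorem 2.5(d) to fix a $u^{-k_a-1}$-net for the sets (2.14) under $\nu_{I,z}$.

For $|I|\le k_a$, let $Z_a(I,z)$ consist of the inputs of $z$ and these nets for the levels $a,\dots,r$. By the choice of $k_r$,

$$|Z_a(I,z)|\le k_a+(r+1)(C_1w)^2u^{2k_a+2}\le u^{4k_a}.$$

Enumerate $Z_a(I,z)$ as a sequence of length $u^{4k_a}$, repeating points if necessary. Define the extended sample

$$E_a(S)=\bigcup_{|I|\le k_a}Z_a(I,S_I).$$

It contains all inputs of $S$, and $E_a(S)\subseteq E_{a-1}(S)$.

A *name* at level $a$ is a pair consisting of a set $I$ with $|I|\le k_a$ and a position in the enumeration. Every point of $E_a(S)$ has a name, and the point denoted by a name depends on $S$ only through $S_I$. There are at most $(u+1)^{k_a}u^{4k_a}\le u^{6k_a}$ names at level $a$.

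*Step 2: The construction.* We build sets $\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_r$, and an $a$-average $f_{a,S}$ for each $S\in\Omega_a$, such that

$$\Phi(\Omega_a)\ge u^{-2aJ},\qquad |f_{a,S}-h_S|\le a\delta\ \text{ on }E_a(S).\tag{2.15}$$

We start with $f_{0,S}=h_S$. At each level $a\ge1$, we will also fix positions $e_{a,1},\dots,e_{a,J}\in[u]$.

Suppose that the levels below $a$ have been built. For $S,S'\in\Omega_{a-1}$, call $S'$ a *rival* of $S$ at level $a$ if:

- (i) $S'$ and $S$ have the same examples in all positions $e_{b,j}$ with $b<a$;
- (ii) $h_{S'}$ does not fit $S$;
- (iii) $|f_{a-1,S'}-h_{S'}|\le(a-1)\delta$ at every input of $S$.

For every $S\in\Omega_a$, we will choose rivals $\phi_{a,1}(S),\dots,\phi_{a,J}(S)$ so that $h_{\phi_{a,j}(S)}$ mislabels the example of $S$ in position $e_{a,j}$. The new average will be

$$f_{a,S}=\frac12f_{a-1,S}+\frac1{2J}\sum_{j=1}^Jf_{a-1,\phi_{a,j}(S)}.\tag{2.16}$$

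*Step 3: Most samples have many rivals.* Fix a tuple $\tau$ of $\ell$ names at level $a$. Let $I$ consist of their index sets and all positions $e_{b,j}$ with $b<a$. Then $|I|\le\ell k_a+rJ\le k_{a-1}$.

If $S'_I=S_I$, the tuple $\tau$ denotes the same points for both samples. Say that $S'$ *matches* $S$ if, in addition, $h_{S'}$ and $h_S$ agree on those points. Let $B_\tau$ be the set of samples in $\Omega_{a-1}$ with no matching rival.

Condition on the common part $S_I$, and divide the samples according to their $2^\ell$ possible labelings of the named points. The Cauchy–Schwarz inequality gives

$$\Phi_I(S,S'\in B_\tau\text{ and }S'\text{ matches }S)\ge2^{-\ell}\,\mathrm E\big[\Phi(B_\tau\mid S_I)^2\big]\ge2^{-\ell}\Phi(B_\tau)^2.$$

On this event (i) holds, so (ii) or (iii) must fail. By (2.13), the probability that (ii) fails is at most $u^{-k_0}$.

For (iii), condition on $S'\in\Omega_{a-1}$. By (2.15), the set where $|f_{a-1,S'}-h_{S'}|>(a-1)\delta$ misses $Z_{a-1}(I,S'_I)$. Its probability under $\nu_{I,S'_I}$ is therefore less than $u^{-k_{a-1}-1}$. A union bound over the $u$ inputs of $S$ shows that (iii) fails with conditional probability at most $u^{-k_{a-1}}$.

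Combining these estimates,

$$\Phi(B_\tau)\le\big(2^{\ell+1}u^{-k_{a-1}}\big)^{1/2}\le u^{-9\ell k_a}.$$

There are at most $u^{6\ell k_a}$ tuples. The union of the sets $B_\tau$ thus has probability at most

$$u^{-3\ell k_a}\le u^{-3rJ}\le\tfrac12\Phi(\Omega_{a-1}).$$

*Step 4: Choosing the rivals.* This step adapts the minimax and dual sampling argument of [17]. Fix $S\in\Omega_{a-1}$ outside every $B_\tau$, and let $Q$ be any distribution on $E_a(S)$.

By Theorem 2.5(c), there are $\ell$ points of $E_a(S)$ on which each function $|h-h_S|$, for $h\in\mathcal H$, has an average within $\delta/2$ of its mean under $Q$. The same holds for $|f-h_S|$ when $f$ is an average of hypotheses, since this expression is affine in $f$ for $0\le f\le1$.

Let $\tau$ name these points, and take a matching rival $S'$. The points also belong to $E_a(S')\subseteq E_{a-1}(S')$. On each of them, (2.15) gives

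$$|f_{a-1,S'}-h_S|=|f_{a-1,S'}-h_{S'}|\le(a-1)\delta.$$

Hence $\mathrm E_Q|f_{a-1,S'}-h_S|\le(a-\frac12)\delta$.

Since $Q$ was arbitrary, the minimax theorem gives a distribution $\pi$ on the rivals of $S$ for which $\bar f=\mathrm E_{S'\sim\pi}f_{a-1,S'}$ satisfies

$$|\bar f-h_S|\le(a-\tfrac12)\delta\quad\text{on }E_a(S).$$

Draw $J$ independent rivals $S'_1,\dots,S'_J$ from $\pi$. For each $j$, draw $g_j$ uniformly from the hypotheses making up $f_{a-1,S'_j}$. The $g_j$ are independent and identically distributed members of $\mathcal H$ with mean $\bar f$. Jensen's inequality and Theorem 2.5(b,c) give

$$\mathrm E\sup_x\left|\frac1J\sum_jf_{a-1,S'_j}(x)-\bar f(x)\right|\le\mathrm E\sup_x\left|\frac1J\sum_jg_j(x)-\bar f(x)\right|\le C_0\sqrt{\frac{2^{d+1}}J}\le\frac\delta2.$$

Fix an outcome for which the first supremum is at most $\delta/2$, and call its rivals $\phi_{a,j}(S)$. The function (2.16) is then an $a$-average within $a\delta$ of $h_S$ on $E_a(S)$.

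By (ii), we can record for each $j$ a position of $S$ that $h_{\phi_{a,j}(S)}$ mislabels. There are at most $u^J$ possible records. Let $(e_{a,1},\dots,e_{a,J})$ be the most probable record, and let $\Omega_a$ consist of the samples that have it. Then

$$\Phi(\Omega_a)\ge\tfrac12u^{-J}\Phi(\Omega_{a-1})\ge u^{-2aJ}.$$

This completes the construction.

*Step 5: Counting labelings.* Fix $S\in\Omega_r$. Draw $j_1,\dots,j_r\in[J]$ and $\sigma_1,\dots,\sigma_r\in\{0,1\}$ independently and uniformly. Starting from $S^r=S$, define

$$S^{a-1}=\begin{cases}\phi_{a,j_a}(S^a)&\sigma_a=1,\\ S^a&\sigma_a=0,\end{cases}\qquad a=r,\dots,1.$$

Then $S^a\in\Omega_a$ for every $a$. Let $x_a$ be the input of $S$ in position $e_{a,j_a}$. By (i), the moves at levels above $a$ preserve this example, so it also belongs to $S^a$. Consequently,

$$h_{S^{a-1}}(x_a)=h_S(x_a)\oplus\sigma_a,\qquad |f_{a-1,S^{a-1}}(x_a)-h_{S^{a-1}}(x_a)|\le(a-1)\delta\le\tfrac18.$$

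The inequality follows from (iii) when $\sigma_a=1$, and from (2.15) when $\sigma_a=0$.

Condition on the choices at levels $a,\dots,r$, which determine $x_a$ and $S^{a-1}$. By (2.16), the conditional mean of $h_{S^0}$ is $f_{a-1,S^{a-1}}$. Therefore

$$\Pr\big(h_{S^0}(x_a)\oplus h_S(x_a)\ne\sigma_a\big)\le\tfrac18.$$

We can now fix $j_1,\dots,j_r$, and hence $x_1,\dots,x_r$, so that the expected number of these mismatches over $\sigma$ is at most $r/8$. At least half of all $\sigma\in\{0,1\}^r$ are then within Hamming distance $r/4$ of a vector $(h(x_a)\oplus h_S(x_a))_{a\le r}$ with $h\in\mathcal H$.

By Hoeffding's inequality, a Hamming ball of radius $r/4$ contains at most a fraction $e^{-r/8}$ of the cube. So $\mathcal H$ produces at least $\frac12e^{r/8}=\frac12e^{6.25d}$ labelings of these points. Theorem 2.5(a) allows at most $(50e)^d<e^{5d}$, which is a contradiction. □

**Proof of Theorem 2.4**

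Suppose first that $\mathcal X$ is finite. A *decoder* is a pair $(I,\psi)$, where $|I|\le k_0$ and $\psi$ maps $(\mathcal X\times\mathcal Y)^I$ to $\mathcal H$. It succeeds on $S$ if $\psi(S_I)$ fits $S$.

For every $\Phi$, Lemma 2.12 gives a decoder that succeeds with probability at least $u^{-k_0}$: choose the best hypothesis for each value of $S_I$. By the minimax theorem, some distribution on decoders succeeds with at least this probability on every realizable $S$.

Let $\pi_{I,z}$ be the law of $\psi(z)$ conditional on $I$. For each realizable $S$, some $I$ satisfies

$$\pi_{I,S_I}\{h:h\text{ fits }S\}\ge u^{-k_0}.$$

By Theorem 2.5(a,b), the sets of hypotheses that fit one labeled example have at most $(j+1)^{2^{d+1}}$ traces on $j$ hypotheses. The sets that fit a sample of length $u$ therefore have at most $(j+1)^{u2^{d+1}}$ traces. Let $\mathcal L(I,z)$ be a $u^{-k_0}$-net for these sets under $\pi_{I,z}$. By Theorem 2.5(d) and the choice of $k_r$, its size is at most

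$$\big(C_1\,2^{d+1}u^{k_0+1}\big)^2\le u^{4k_0}.$$

Choose the remaining lists arbitrarily. This proves the finite case with $\kappa=4k_0$.

For countable $\mathcal X$, regard each list as a tuple of exactly $u^\kappa$ hypotheses. The space of all assignments of lists is a product of copies of $\mathcal H$, so it is compact. Each realizable sample imposes a closed condition on the assignment. Finitely many such conditions involve finitely many inputs, and they can be met by applying the finite case to the restriction of $\mathcal H$. By compactness, one assignment meets them all. □

**Proof of the upper bounds in Theorem 2.2**

Suppose that lists as in Theorem 2.4 exist for every $u$, with a parameter $\kappa\ge d$. We prove the upper bound with $K=C\kappa^2$. Since $R(m,n,2)\ge(\ln2/n)^2$, the bound is trivial if $\kappa>n/2$. We therefore assume $\kappa\le n/2$.

Put $\eta=n^{-2}$ and $u=\lceil4C_0^2dn^4\rceil$. Fix a task and an optimal hypothesis $h^*$ for it. Draw $u$ inputs from the task. By Theorem 2.5(c) and Markov's inequality, with probability at least $1/2$, every hypothesis that agrees with $h^*$ on these inputs has excess loss at most $\eta$.

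When labeled by $h^*$, the inputs form a realizable sample. Guess, uniformly at random, a set $I$ with $|I|\le\kappa$, labels for its inputs, and a member of the resulting list. The guess agrees with $h^*$ on all $u$ inputs with probability at least $(2u+2)^{-\kappa}u^{-\kappa}$. Since $I$ is independent of the data, the procedure can be run by drawing only the inputs in $I$. It is thus a $(\kappa,N,\eta)$-selector with

$$N=2(2u+2)^\kappa u^\kappa\ge(n+1)^d,\qquad \ln N\le C\kappa\ln(2n).$$

Lemma 2.10 gives

$$\epsilon^*\le n^{-2}+CR(m,n,N)\le C\kappa^2\ln^2(2n)\,R(m,n,2).$$

Theorem 2.4 now yields $K=(2d)^{O(d)}$.

For linear classifiers, support vectors give lists of size one. If a realizable sample has only one label, keep one example and return the constant classifier. Otherwise, let $X_+$ and $X_-$ be its positive and negative inputs, whose convex hulls are disjoint. By Carathéodory's theorem, the point of least norm in $\mathrm{conv}(X_+-X_-)$ is a convex combination of at most $q+1$ differences. Keep the at most $2q+2$ examples involved. A nearest pair of points in their two convex hulls is also a nearest pair for the full sample, so its perpendicular bisector fits the sample. We may therefore take $\kappa=2q+2$ and $K=O(q^2)$. □

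### 2.3 Discussion

For $\ln N\le n$, Theorem 2.1 has three regimes.

| Number of tasks | Order of the smallest detectable gap for the worst class |
|---|---|
| $2\le m\le N$ | $\sqrt{\ln N/n}$ |
| $N\le m\le e^n$ | $(\ln N)^2\big/\big(\sqrt n\,(\ln m)^{3/2}\big)$ |
| $m\ge e^n$ | $(\ln N/n)^2$ |

In the first regime, no test improves on uniform convergence by more than a constant factor. In the last, the detectable gap is the fourth power of the uniform convergence rate. At that point the two experiments in the lower bound have identical data distributions, so further tasks cannot separate them.

The improvement requires many tasks. By Theorem 2.2, every class needs $n\ge c/(\epsilon^2\ln^3(2m))$. A number of tasks polynomial in $1/\epsilon$ saves at most logarithmic factors, and $n\le\epsilon^{-2+\zeta}$ forces $\ln(2m)\ge c\,\epsilon^{-\zeta/3}$.

The compression must be proper for the test to be valid. A majority vote of hypotheses can outperform every member of $\mathcal H$ on a task. Such a competitor would signal conflict even when the tasks have a common optimum.

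## 3 Related Work

### 3.1 Multi-Task Learning

The bounds of [4] build on Baxter's analysis [5]. Súkeník and Lampert [18] give general uniform convergence results for multiple objectives and show that empirically efficient solutions need not be close to efficient ones. Applied to the conflict gap, uniform convergence gives an accuracy of order $n^{-1/2}$. Hanneke and Kpotufe [12] and Hanneke and Xu [13] study learning under the assumption that the tasks share an optimal classifier. Our results give the cost of testing that assumption.

### 3.2 Meta-Learning

Aliakbarpour et al. [1] and Alon et al. [2] ask how few examples per task suffice when tasks are plentiful. Their guarantees for very small tasks assume realizability. In our problem the common optimum can have a different, nonzero error rate on each task.

### 3.3 Polynomial Methods

For two hypotheses, conflict is related to qualitative interaction in statistics [11]. One approach is to estimate the distribution of the task biases in Wasserstein distance. This gives an accuracy of order $1/n$, or $1/\sqrt{n\ln m}$ with fewer tasks, in the ranges treated in [19, 20]. Theorem 2.1 gives $1/n^2$ and $1/\sqrt{n\ln^3m}$ for detection.

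The closest precedents for Theorem 2.1 concern Gaussian means. Moment matching gives lower bounds for testing nonnegativity [6, 15]. Carpentier et al. [9] use Chebyshev polynomials to estimate a minimum mean, with logarithmic factors of the same form as ours. Wu and Yang [21] use both tools to estimate support size. The one-dimensional ideas in Sections 2.2.2 and 2.2.3 come from this line of work.

### 3.4 Sample Compression

Sample compression is due to Littlestone and Warmuth [16]. Moran and Yehudayoff [17] proved that every VC class has a scheme of size $2^{O(d)}$, whose output may lie outside the class. Chernikov and Simon [10] prove a related definability theorem in model theory. Bousquet et al. [8] study proper learning and proper compression through the dual Helly number, which can be infinite in VC dimension one.

Theorem 2.4 makes no assumption on that number, at the price of logarithmic side information. We do not know of an earlier proper scheme with these guarantees for all VC classes. Its proof combines the averaging argument of [17] with the nested auxiliary points and the construction of rivals in Lemma 2.12.

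## 4 Conclusion

For binary tasks that share one classifier from a VC class, conflict can be established with far fewer examples per task than the convergence bounds of [4] require. Given enough tasks, the exponent of $1/\epsilon$ falls from $2$ to $1/2$. No class with at least two hypotheses allows a smaller exponent.

### 4.1 Limitations

The results concern exact compatibility, the zero-one loss, and countable input spaces. They do not cover models with task-specific parameters. The test is not claimed to be computationally efficient.

For general VC classes, Corollary 2.3 leaves a factor $\ln(1/\epsilon)$ between the bounds. Its constant is $(2d)^{O(d)}$, while Theorem 2.1 with $N=2^d$ forces only a factor of order $d$.

### 4.2 Future Work

A version of Theorem 2.4 with $\kappa$ polynomial in $d$ would immediately give a polynomial constant in Theorem 2.2. It would also be useful to determine the rate when a small positive gap is accepted as compatible.
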